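# Sharp Sample Complexity of the Gaussian Smoothed Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian smoothed sliced Wasserstein distance compares probability distributions through noisy one-dimensional projections. Its known sample complexity, $n^{-1/2}$ for the $p$-th power, shows no benefit from the noise. We determine the best dimension-free rate over $K$-subgaussian distributions, logarithmic factors included, for every order $p\ge1$ and every noise level $\sigma>0$. This gives the exact amount of noise needed for the parametric rate $n^{-p/2}$. We also find the minimax rate. When $\sigma^2/K^2>2+\sqrt5$ and $p$ is large, the empirical measure misses it by a power of $n$. Under a moment of order $q>2p>2$ alone, the sharp rate is $n^{-1/2}(\log n)^{-(q-2p)/4}$. Finally, the same subgaussian exponents govern the unsliced smoothed distance in every dimension.

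## 1 Introduction

Slicing and smoothing are two ways of making optimal transport usable in high dimension. Slicing reduces a comparison to problems on the line [4], while Gaussian smoothing removes the small-scale fluctuations of an empirical measure [6, 7]. Their combination was proposed in [3] as a differentially private discrepancy.

Rakotomamonjy, Alaya, Berar and Gasso [1] studied its sample complexity. From the estimates of [5], they obtained the dimension-free rate $n^{-1/2}$ for the expected $p$-th power of the distance between a distribution and its empirical measure, given a moment of order $q>2p$. Their later work [2] obtains the same order when the noise is also sampled. This rate already holds without smoothing.

More is known for the unsliced smoothed distance. For a $K$-subgaussian distribution, put $\kappa=\sigma^2/K^2$. Nietert, Goldfeld and Kato [7] proved that the expected distance is $O(n^{-1/2})$ if $\kappa>2(p-1)$. Wang [10] showed that this fails for a Gaussian distribution if $\kappa<p-2$. The closest work is that of Block, Jia, Polyanskiy and Rakhlin [8], which treats $p=2$. They proved the parametric rate for $\kappa>1$ in every dimension. For $\kappa<1$ and dimension one, they identified the rate of the squared distance as $n^{-(1+\kappa)^2/(2+2\kappa^2)+o(1)}$. Under polynomial moments, Cosso, Martini and Perelli [9] gave an upper bound $n^{-1/2}$ and a lower bound $n^{-1/2-\varepsilon}$.

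We give matching bounds for all $p$ and all $\kappa$. For $p=2$ on the line, the exponent is that of [8], and we add the exact logarithmic factor and the critical case $\kappa=1$. To our knowledge, the exponents for $p\notin\{1,2\}$ and the suboptimality of the empirical measure are new. So is the unsliced exponent for $\kappa<1$ and $d\ge2$, even when $p=2$.

Section 2 fixes the notation. Section 3 states the results and their consequences for the noise level, and Section 4 discusses limitations. The main proofs are in the appendix.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $u_d$ for the uniform probability on $\mathbb S^{d-1}$, and $\mathcal N_\sigma=\mathcal N(0,\sigma^2)$. If $X\sim\mu$, then $\mathcal R_{\mathbf u}\mu$ is the law of $\mathbf u^\top X$. The empirical measure of $n$ independent samples $X_i\sim\mu$ is $\hat\mu_n$. The Wasserstein distance of order $p$ is $W_p$.

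**Smoothed distances.** We use the definition of [1, 3].

**Definition 1.** For $p\ge1$ and $\sigma>0$,
$$G_\sigma\mathrm{SWD}_p^p(\mu,\nu)=\int_{\mathbb S^{d-1}}W_p^p(\mathcal R_{\mathbf u}\mu*\mathcal N_\sigma,\mathcal R_{\mathbf u}\nu*\mathcal N_\sigma)\,du_d(\mathbf u).$$

Its $p$-th root $G_\sigma\mathrm{SWD}_p$ is a metric. It is dominated by the unsliced distance
$$W_p^{(\sigma)}(\mu,\nu)=W_p\big(\mu*\mathcal N(0,\sigma^2I_d),\nu*\mathcal N(0,\sigma^2I_d)\big).$$

**Classes of distributions.** The class $\mathcal S_d(K)$ consists of the laws on $\mathbb R^d$ such that
$$\mathbf E\,e^{\lambda^\top(X-\mathbf EX)}\le e^{K^2|\lambda|^2/2}\qquad\text{for all }\lambda\in\mathbb R^d.$$
The class $\mathcal M_d(q,M)$ consists of those with $\mathbf E|X|^q\le M$.

## 3 Theoretical Properties

### 3.1 Sample complexity

Let $\kappa=\sigma^2/K^2$ and define
$$a^*=\begin{cases}\dfrac{(1+\kappa)^2}{2(1+\kappa^2)},&\kappa\le1,\\[2mm]\dfrac{(1+\kappa)^2}{4\kappa},&\kappa>1,\end{cases}\qquad
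a=\begin{cases}a^*,&\kappa\le2+\sqrt5,\\[1mm]\dfrac{\sqrt{1+4\kappa}-1}{2},&\kappa>2+\sqrt5.\end{cases}$$
For $\alpha\in\{a,a^*\}$, set
$$\Psi_n(\alpha)=\begin{cases}
n^{-p/2},&p\le2\alpha,\\
n^{-\alpha}(\log n)^{\alpha-(p+1)/2},&p>2\alpha,\ \kappa<1,\\
n^{-1},&p>2\alpha,\ \kappa=1,\\
n^{-\alpha}(\log n)^{-(p+1)/2},&p>2\alpha,\ \kappa>1.
\end{cases}$$

**Theorem 1.** *Let $p\ge1$ and $\sigma,K>0$. There are constants $C=C(p,\sigma,K)$ and $c_d=c(d,p,\sigma,K)>0$ such that, for all $d\ge1$ and $n\ge2$,*
$$\frac{c_d\,\Psi_n(a)}{(\log n)^{(d-1)/2}}\le\sup_{\mu\in\mathcal S_d(K)}\mathbf E\big[G_\sigma\mathrm{SWD}_p^p(\hat\mu_n,\mu)\big]\le C\,\Psi_n(a).$$
*With the infimum taken over all estimators based on $n$ samples,*
$$\frac{c_d\,\Psi_n(a^*)}{(\log n)^{(d-1)/2}}\le\inf_{\tilde\mu_n}\sup_{\mu\in\mathcal S_d(K)}\mathbf E\big[G_\sigma\mathrm{SWD}_p^p(\tilde\mu_n,\mu)\big]\le C\,\Psi_n(a^*).$$
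*The logarithmic denominators can be dropped whenever the rate is $n^{-p/2}$.*

The constant $C$ does not depend on $d$, and the two sides match for $d=1$. Hence $\Psi_n(a)$ and $\Psi_n(a^*)$ are the exact orders of the best dimension-free bounds. Since $a>1/2$, the rate of [1] is improved by a power of $n$ for every $p>1$, however small the noise.

**Remark 1.** If $\kappa>2+\sqrt5$, then $a<a^*$, so the empirical measure is not minimax for $p>2a$. Its worst-case risk comes from the rare event that one observation falls very far from the others. The optimal estimator removes such observations.

The next result keeps the moment hypothesis of [1].

**Theorem 2.** *Let $p>1$, $q>2p$ and $\sigma,M>0$. For all $d\ge1$ and $n\ge2$,*
$$\sup_{\mu\in\mathcal M_d(q,M)}\mathbf E\big[G_\sigma\mathrm{SWD}_p^p(\hat\mu_n,\mu)\big]\le C(p,q,\sigma,M)\,n^{-1/2}(\log n)^{-(q-2p)/4}.$$
*In each fixed dimension, every estimator has worst-case risk at least a constant multiple of this rate.*

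**Corollary 1.** *If $\mu,\nu$ both belong to $\mathcal S_d(K)$, or both to $\mathcal M_d(q,M)$, then*
$$\mathbf E\big|G_\sigma\mathrm{SWD}_p(\hat\mu_n,\hat\nu_n)-G_\sigma\mathrm{SWD}_p(\mu,\nu)\big|^p$$
*is at most $2^p$ times the corresponding upper bound for the empirical measure.*

*Proof.* The difference is at most $G_\sigma\mathrm{SWD}_p(\hat\mu_n,\mu)+G_\sigma\mathrm{SWD}_p(\hat\nu_n,\nu)$ in absolute value. ∎

Slicing makes the constants independent of the dimension, but it does not change the subgaussian exponents.

**Theorem 3.** *Let $p\ge1$ and $n\ge3$. With constants depending on $d,p,\sigma,K$,*
$$c\,\Psi_n(a)\le\sup_{\mu\in\mathcal S_d(K)}\mathbf E\big[W_p^{(\sigma)}(\hat\mu_n,\mu)^p\big]\le C\begin{cases}n^{-p/2},&p<2a,\\ n^{-a}(\log n)^C,&p\ge2a.\end{cases}$$
*Moreover, $\sqrt n\,\sup_{\mu\in\mathcal S_d(K)}\mathbf E\,W_p^{(\sigma)}(\hat\mu_n,\mu)$ is bounded if $p<2a^*$ and tends to infinity if $p>2a^*$.*

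### 3.2 Noise-level dependencies

The exponent $a$ increases from $1/2$ to infinity with $\sigma$. The bound of [1] deteriorates as $\sigma$ grows, whereas the true exponent $\min(a,p/2)$ improves until it saturates.

**Corollary 2.** *In any dimension, $\sup_{\mu\in\mathcal S_d(K)}\mathbf E[G_\sigma\mathrm{SWD}_p^p(\hat\mu_n,\mu)]=O(n^{-p/2})$ if and only if*
$$\frac{\sigma^2}{K^2}\ge\begin{cases}\dfrac{p-1}{1+\sqrt{p(2-p)}},&1\le p\le2,\\[2mm] p-1+\sqrt{p(p-2)},&2\le p\le1+\sqrt5,\\[1mm] p(p+2)/4,&p\ge1+\sqrt5.\end{cases}$$

*Proof.* By Theorem 1, the condition is $p\le2a$. Solve it for $\kappa$. ∎

**Remark 2.** For the first moment of the unsliced distance and $p\ge2$, Theorem 3 places the threshold at $\kappa=p-1+\sqrt{p(p-2)}$. It lies between the obstruction $p-2$ of [10] and the sufficient level $2(p-1)$ of [7].

## 4 Conclusion

We have identified the sharp dimension-free sample complexity and minimax risk of the Gaussian smoothed sliced Wasserstein distance. For a fixed $d\ge2$, the exact powers of $\log n$ in Theorems 1 and 3 remain open. The lower bounds are worst-case statements, with distributions that depend on $n$. The estimator used for $\kappa>2+\sqrt5$ requires knowledge of $K$ and is not designed to be computationally efficient. Finally, our results concern the exact convolution of Definition 1. Sampling the noise, as in [2], adds a separate error.

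## References

1. A. Rakotomamonjy, M. Z. Alaya, M. Berar, G. Gasso. Statistical and topological properties of Gaussian smoothed sliced probability divergences. arXiv:2110.10524.
2. M. Z. Alaya, A. Rakotomamonjy, M. Berar, G. Gasso. Gaussian-smoothed sliced probability divergences. arXiv:2404.03273.
3. A. Rakotomamonjy, L. Ralaivola. Differentially private sliced Wasserstein distance. ICML, 2021.
4. K. Nadjahi et al. Statistical and topological properties of sliced probability divergences. NeurIPS, 2020.
5. N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields, 2015.
6. Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Trans. Inform. Theory, 2020.
7. S. Nietert, Z. Goldfeld, K. Kato. Smooth $p$-Wasserstein distance: structure, empirical approximation, and statistical applications. ICML, 2021.
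8. A. Block, Z. Jia, Y. Polyanskiy, A. Rakhlin. Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128.
9. A. Cosso, M. Martini, L. Perelli. Mean convergence rates for Gaussian-smoothed Wasserstein distances and classical Wasserstein distances. arXiv:2504.17477.
10. X. Wang. Limit distributions and bootstrap for smooth adapted Wasserstein distances. arXiv:2611.28468.
11. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
12. R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM COCV, 2018.
13. M. Ledoux. On optimal matching of Gaussian samples. Zap. Nauchn. Sem. POMI, 2017.
14. S. Bobkov, M. Ledoux. *One-dimensional empirical measures, order statistics, and Kantorovich transport distances*. Mem. Amer. Math. Soc., 2019.
15. W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. Ann. Statist., 2009.
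16. D. Berend, A. Kontorovich. On the concentration of the missing mass. Electron. Commun. Probab., 2013.
17. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Additional definitions and tools

By scaling, we take $\sigma=1$, so that $K^2=1/\kappa$. We may assume that $n$ is large, and we put $L=\sqrt{\log n}$. Constants in $\lesssim$, and the changing constants $c,C$, depend only on the fixed parameters and on the dimension in which we work.

Projection maps each of our classes into its one-dimensional version. It therefore suffices to prove the sliced upper bounds for $\hat\mu_n$ when $d=1$, which makes their constants dimension-free. By Jensen's inequality, a bound $\mathbf EW_p^p\lesssim n^{-p/2}$ passes to all smaller orders.

Let $\phi$ be the standard Gaussian density and $\phi_x=\phi(\cdot-x)$. Put $\rho=\mu*\phi$ and $\hat\rho=\hat\mu_n*\phi$. On the line, $\bar\Phi,S,\hat S$ denote the survival functions of $\phi,\rho,\hat\rho$. Define
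$$V_x(t)=x\int_0^1\phi(t-sx)\,ds,\qquad\text{so that}\quad\operatorname{div}V_x=\phi-\phi_x.$$
On the line, $V_x(t)=\bar\Phi(t-x)-\bar\Phi(t)$.

The first lemma is a symmetric form of the comparison in [12, 13], which is also used in [7].

**Lemma 1.** *Let $p>1$, let $\mu_0,\mu_1$ have finite $p$-th moments, and put $\rho_i=\mu_i*\phi$ and $V=\int V_x\,d(\mu_1-\mu_0)(x)$. Then*
$$W_p^p(\rho_0,\rho_1)\le(2p)^p\int|V|^p(\rho_0+\rho_1)^{1-p}.$$

*Proof.* The curve $\rho_s=(1-s)\rho_0+s\rho_1$ solves the continuity equation with velocity $V/\rho_s$. Hence $W_p(\rho_0,\rho_1)\le\int_0^1\|V/\rho_s\|_{L^p(\rho_s)}ds$ by [11, Theorem 8.3.1]. Now use $\rho_s\ge\min(s,1-s)(\rho_0+\rho_1)$. ∎

**Lemma 2.** *Let $d=1$ and $p>1$.*

*(a) Put $m(s,t)=|\int_s^t\rho|$ and $\Delta=\sqrt{S(1-S)/n}$. For every $H>0$,*
$$\mathbf EW_p^p(\hat\rho,\rho)\lesssim\iint_{[-H,H]^2}|t-s|^{p-2}\min_{1\le\theta\le2}\frac{\Delta(t)^\theta}{m(s,t)^{\theta-1}}\,ds\,dt+\int_{|t|>H}|t|^{p-1}\Delta(t)\,dt.$$

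*(b) Let the densities $\rho_0,\rho_1$ have survival functions $S_0,S_1$. If $S_1-S_0\ge A>0$ and $\rho_0\le A'$ on an interval of length $\ell$, then*
$$W_p^p(\rho_0,\rho_1)\gtrsim A\,\ell\,\min(\ell,A/A')^{p-1}.$$

*Proof.* For $x<y$ we have $(y-x)^p=p(p-1)\iint_{x\le s<t<y}(t-s)^{p-2}ds\,dt$. Applied to the monotone coupling, this gives the classical formula (see [14])
$$W_p^p=p(p-1)\iint_{s<t}(t-s)^{p-2}\big[(S_1(t)-S_0(s))_++(S_0(t)-S_1(s))_+\big]ds\,dt.$$
With $D=S_1-S_0$, the two positive parts equal $(D(t)-\int_s^t\rho_0)_+$ and $(-D(s)-\int_s^t\rho_0)_+$. Each is also at most $\min(|D(s)|,|D(t)|)$.

For (a), take $D=\hat S-S$. Then $\mathbf ED^2\le\Delta^2$, because $\bar\Phi(t-X)\in[0,1]$ has mean $S(t)$. Inside the square, use $(|D|-m)_+\le|D|^\theta m^{1-\theta}$. Outside it, bound by $|D|$ at the variable of larger modulus and integrate out the other variable.

For (b), restrict to $t$ in the right half of the interval and $t-s\le\frac12\min(\ell,A/A')$. ∎

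In all subgaussian upper bounds we translate $\mu$ to be centered. For unit vectors $\mathbf u$, $t\ge0$ and $z\in\mathbb R^d$, we then have
$$\mu(\mathbf u^\top x\ge t)\le e^{-\kappa t^2/2},\qquad\rho\ge e^{-d/(2\kappa)}\phi,\qquad\int_{|x-z|\le1}e^{\kappa|x|^2/2}d\mu\le e^{\kappa/2}.\tag{1}$$
The first bound is Chernoff's. The second follows, as in [7], from Jensen's inequality applied to $\rho(t)/\phi(t)=\mathbf Ee^{t^\top X-|X|^2/2}$. The third follows by taking $\lambda=\kappa z$ in the definition of $\mathcal S_d(K)$. Covering shells by unit balls, it gives
$$\mathbf E\big[|X|^p\mathbf 1_{|X|>r}\big]\lesssim r^{p+d}e^{-\kappa r^2/2},\qquad r\ge1.\tag{2}$$

**Lemma 3.** *When bounding $\mathbf EW_p^p(\hat\rho,\rho)$ over centered laws in $\mathcal S_d(K)$, we may assume that $|X|\le r$, for any given $r\ge1$. The price is a constant factor and an additive term $O(r^{p+d}e^{-\kappa r^2/2})$.*

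*Proof.* Let $A$ be the union of $\{|X|>r\}$ and an independent event of probability $e^{-\kappa r^2/2}$. Set $X'=z:=\mathbf E[X\mid A]$ on $A$, and $X'=X$ elsewhere. Then $X'$ is centered, and it is $K$-subgaussian by Jensen's inequality. Thus $e^{-\kappa r^2/2}\le\mathbf P(X'=z)\le e^{-\kappa|z|^2/2}$, so $|z|\le r$. Also $\mathbf E|X-X'|^p\le2^p\mathbf E[|X|^p\mathbf 1_A]$. Couple the samples in the same way, then apply (2) and the triangle inequality. ∎

For $\kappa\le1$ we put $\beta=(1+\kappa)^2/(4\kappa)\ge1$. Then $a=\beta/(2\beta-1)$, and so
$$\theta/2-\beta(\theta-1)=\beta\big(1-\theta/(2a)\big)\qquad\text{for all }\theta.\tag{3}$$
Given $R>0$, let $\bar\varepsilon=e^{-\kappa R^2/2}$ and $t_*=(1+\kappa)R/2$. On the line, $\phi(t_*)=\bar\varepsilon\phi_R(t_*)=\bar\varepsilon^\beta/\sqrt{2\pi}$. Using $\phi$ to the left of $t_*$ and $\bar\varepsilon\phi_R$ to the right, we get
$$\phi(t)+\bar\varepsilon\phi_R(t)\gtrsim\bar\varepsilon^\beta e^{(1-\kappa)R|t-t_*|/4},\qquad0\le t\le R.\tag{4}$$

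Finally, $\pi_t(dx)=\phi(t-x)\mu(dx)/\rho(t)$ denotes the posterior law of $X$ given the noisy observation $t$.

## Appendix B: Proofs

### B.1 Proof of Theorem 1: upper bound for $\kappa<1$

Here $d=1$ and $1<2a<2$. We use the score bound of [15]. Since $\rho'(t)/\rho(t)=\int(x-t)\,d\pi_t$, Jensen's inequality gives $e^{(\rho'/\rho)^2/2}\le1/(\sqrt{2\pi}\rho)$. By (1),
$$|\rho'(t)/\rho(t)|\le\sqrt{t^2+1/\kappa}.\tag{5}$$
The next lemma says that, at each scale, either $\rho$ has no deep valley or it is bounded below by a single two-atom profile.

**Lemma 4.** *Fix $\gamma\in(0,1]$ and put $\eta=\gamma/8$. Let $I=[T,(1+\eta)T]$ and $I'=[(1-\eta)T,(1+2\eta)T]$. For $T\ge T_0(\gamma,\kappa)$, one of the following holds.*

*(A) $\rho\ge e^{-\gamma T^2}S$ on $I$.*

*(B) There are $\varepsilon\in[e^{-CT^2},1]$ and $t_*\in\mathbb R$ such that $S\le2\varepsilon$ and $\rho(t)\gtrsim\varepsilon^\beta e^{cT|t-t_*|}$ on $I'$.*

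*Proof.* Suppose (A) fails at $t_0\in I$, and put $\varepsilon=S(t_0)$. By (1), $\varepsilon\ge e^{-CT^2}$. By (5), $|\rho'/\rho|\le2T$ on $I'$. Hence, on $I'$,
$$\rho\le\varepsilon e^{-\gamma T^2+4\eta T^2}=\varepsilon e^{-\gamma T^2/2}.$$
For large $T$, it follows that $3\varepsilon/4\le S\le2\varepsilon$ on $I'$.

Let $t_1=(1+2\eta)T$. Since $\bar\Phi\le2\phi$ on $[0,\infty)$,
$$\mu((t_1,\infty))\ge S(t_1)-2\rho(t_1)\ge\varepsilon/2.$$
Define $R$ by $e^{-\kappa R^2/2}=\varepsilon/4$. By (1), $R>t_1$ and $\mu((t_1,R])\ge\varepsilon/4$. Thus $\rho\gtrsim\phi+(\varepsilon/4)\phi_R$ on $I'$, and (4) gives (B). ∎

It suffices to treat $p\ge2a$. Let $\theta_1=2a$ if $p=2a$, and otherwise fix $\theta_1\in(2a,\min(p,2))$. For $t\ge0$, Chernoff's bound gives $S(t)\le e^{-c_0t^2}$ with $c_0=\kappa/(2+2\kappa)$. Choose $\gamma=c_0(2-\theta_1)/4$. On an interval of type (A), we then have
$$S^{\theta_1/2}\rho^{1-\theta_1}\le e^{-\gamma T^2}.\tag{6}$$
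By reflection we only consider $t\ge0$. Cover $[T_0,\infty)$ by the intervals $I$ with $T=T_0(1+\eta)^i$, $i\ge0$. On $[0,T_0]$ we have $\rho\gtrsim1$.

**The case $p=2a$.** By Lemma 1, it is enough to bound $\int_0^\infty S^a\rho^{1-2a}$ by a constant. An interval of type (A) contributes $O(Te^{-\gamma T^2})$. On one of type (B), the powers of $\varepsilon$ cancel by (3), and the contribution is $O(1/T)$. Both series converge.

**The case $p>2a$.** Apply Lemma 2(a) with $H=C_1L$, where $C_1$ is large enough to make the last term $O(1/n)$. Call a quantity *negligible* if it is $O(n^{-a-c})$. Only $O(\log L)$ intervals meet $[0,H]$.

By (5), $m(s,t)\gtrsim\rho(t)|s-t|/H^2$ on $[-H,H]^2$. Take $\theta=\theta_1<p$ and use (6). The points $t$ in $[0,T_0]$ or in intervals of type (A) then contribute $O(n^{-\theta_1/2}L^C)$, which is negligible.

Let $t$ lie in an interval of type (B), and put $h=|s-t|$. If $h\le\eta T$, the segment between $s$ and $t$ lies in $I'$. The average distance to $t_*$ on this segment is at least $\max(h/4,|t-t_*|-h/2)$. Jensen's inequality therefore gives
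$$m(s,t)\gtrsim\varepsilon^\beta h\,e^{cT(|t-t_*|+h)}.$$
If $h>\eta T$, monotonicity in $h$ gives $m(s,t)\gtrsim\varepsilon^\beta e^{cT^2}$. Integrate in $(t,h)$ and use (3). For either $\theta\in\{2a,\theta_1\}$, the interval contributes at most
$$Cn^{-\theta/2}\varepsilon^{\beta(1-\theta/(2a))}\big(T^{\theta-p-1}+H^pe^{-cT^2}\big).$$

If $T\le c_1L$ with $c_1$ small, choose $\theta=\theta_1$. The result is negligible because $\varepsilon\ge n^{-Cc_1^2}$. Only boundedly many intervals have $c_1L<T\le H$. For these, choose $\theta=2a$. Each contributes $O(n^{-a}L^{2a-p-1})=O(\Psi_n(a))$. ∎

### B.2 Proof of Theorem 1: upper bound for $\kappa=1$

Again $d=1$. We first show that
$$g(t)=\int e^{-(t-x)^2/2}\pi_t(dx)\qquad\text{satisfies}\qquad\int_{\mathbb R}g\lesssim1.\tag{7}$$
Let $\psi=\rho/\phi$, so that $\psi\ge e^{-1/2}$. For $s\ge1$, put $A_s=\{t\ge3s:g(t)\ge2e^{-s^2/2}\}$.

If $t\in A_s$, then $\pi_t([t-s,\infty))\ge e^{-s^2/2}$. Since $\rho(t)\pi_t\le\mu/\sqrt{2\pi}$, the tail bound in (1) yields $\psi(t)\le e^{ts}$. For $t<t'$ in $A_s$, we obtain
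$$e^{t's}\ge\psi(t')=\psi(t)\int e^{(t'-t)x}\pi_t(dx)\ge e^{-s^2+(t'-t)(t-s)}.$$
Thus $(t'-t)(t-2s)\le ts+s^2$, which forces $t'-t\le4s$. By reflection, $\{g\ge2e^{-s^2/2}\}$ has Lebesgue measure at most $14s$. As $g\le1$, integrating over levels proves (7).

By reflection, we now consider only $t\ge0$. Put $D=\hat S-S$ and $\tau(t)=\mu((t+1,\infty))$. We have
$$\bar\Phi(t-x)\le C\phi(t-x)+\mathbf 1_{x>t+1},\qquad\tau(t)\lesssim e^{-t}\rho(t),\tag{8}$$
where the second bound comes from (1). Hence $n\mathbf ED(t)^2\lesssim\rho(t)(g(t)+e^{-t})$, and (7) gives
$$\mathbf E\int D^2/\rho\lesssim1/n.\tag{9}$$
With Lemma 1, this settles $p\le2$.

Let $p>2$ and $r=\sqrt{2\log n}$. By Lemma 3 we may assume $|X|\le r+1$, at a cost $O(1/n)$. Put $Z(t)=(\hat\mu_n-\mu)((t+1,\infty))$. By (8), $|D|\le C(\rho+\hat\rho)+|Z|$. So either $|D|\le2C(\rho+\hat\rho)$ or $|D|\le2|Z|$, and
$$|D|^p(\rho+\hat\rho)^{1-p}\lesssim D^2/\rho+|Z|^p\rho^{1-p}.$$
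For $t\ge r$ we have $Z(t)=0$. For $t<r$ we have $\rho(t)\gtrsim1/n$, and Rosenthal's inequality gives
$$\mathbf E|Z|^p\lesssim(\tau/n)^{p/2}+\tau n^{1-p}\lesssim\frac\tau n\,\rho^{p-2}\lesssim\frac{e^{-t}}n\,\rho^{p-1}.$$
Together with (9) and Lemma 1, this proves the rate $1/n$. ∎

### B.3 Proof of Theorem 1: upper bounds for $\kappa>1$

We set up the argument in $\mathbb R^d$, since Theorem 3 also uses it. For $v\ge0$, let
$$J_v(x)=\int|V_x|^p(\rho+v\phi_x)^{1-p}.$$
The choice $v=1/n$ accounts for the density that an observation creates around itself.

**Lemma 5.** *Let $p\ge2$, let $B$ be a Borel set, and put $Y_i=X_i\mathbf 1_B(X_i)$ and $\tilde\rho=\frac1n\sum_i\phi_{Y_i}$. Then $\mathbf EW_p^p(\tilde\rho,\rho)\lesssim E_1+E_2+E_3$, where*
$$E_1=\Big(\frac1n\int_BJ_{1/n}^{2/p}d\mu\Big)^{p/2},\qquad E_2=n^{1-p}\int_BJ_{1/n}\,d\mu,\qquad E_3=\Big(\int_{B^c}J_0^{1/p}d\mu\Big)^p.$$

*Proof.* Since $V_0=0$, the field in Lemma 1 is $U-\int_{B^c}V_x\,d\mu$, with $U=\frac1n\sum_i(V_{Y_i}-\mathbf EV_{Y_i})$. Minkowski's inequality bounds the contribution of the second part by $E_3$.

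For the first part, note that $\mathbf E\tilde\rho\le\rho+\phi\lesssim\rho$. Let primes denote an independent copy of the sample. The function $(z,w)\mapsto|z|^pw^{1-p}$ is jointly convex, so
$$\mathbf E\int|U|^p(\rho+\tilde\rho)^{1-p}\lesssim n^{-p}\,\mathbf E\int\Big|\sum_i(V_{Y_i}-V_{Y_i'})\Big|^p(\rho+\tilde\rho+\tilde\rho')^{1-p}.$$
The weight is invariant under each exchange $Y_i\leftrightarrow Y_i'$. We may thus insert random signs and apply Khintchine's inequality. Up to a constant, this gives the bound
$$n^{-p}\,\mathbf E\int\Big(\sum_i|V_{Y_i}|^2\Big)^{p/2}(\rho+\tilde\rho)^{1-p}\le n^{-p}\,\mathbf E\Big(\sum_iJ_{1/n}(Y_i)^{2/p}\Big)^{p/2}.$$
The last step uses Minkowski's inequality in $L^{p/2}$ and $\tilde\rho\ge\phi_{Y_i}/n$. Rosenthal's inequality for nonnegative i.i.d. variables, $\mathbf E(\sum_i\xi_i)^{p/2}\lesssim(n\mathbf E\xi_1)^{p/2}+n\mathbf E\xi_1^{p/2}$, now yields $E_1+E_2$. ∎

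**Reduction to two atoms.** We compare $\rho$ with the local mass of $\mu$ on a partition, in the spirit of [8]. Cut each shell $\{j\le|x|^2<j+1\}$, $j\ge0$, into $O((1+j)^{d-1})$ cells of diameter at most $(1+j)^{-1/2}$. By (1), a cell $Q$ of shell $j$ satisfies
$$\mu(Q)\lesssim\varepsilon_j:=e^{-\kappa j/2}.$$

Let $x\in Q$, $R=|x|$ and $\bar V_Q=\sup_{y\in Q}|V_y|$. If $j\ge1$, then $Q$ has diameter at most $1/R$. Comparing Gaussian densities, for $0\le w\le\mu(Q)+v$ we get
$$\bar V_Q(t)\lesssim|V_x(t)|e^{|t-x|/R},\qquad(\rho+v\phi_x)(t)\gtrsim(\phi+w\phi_x)(t)\,e^{-|t-x|/R}.$$
The functions $|V_x|,\phi,\phi_x$ share the same Gaussian factor in the directions orthogonal to $x$. Integrating it out leaves a one-dimensional integral:
$$J_v(x)\le\int\bar V_Q^p(\rho+v\phi_x)^{1-p}\lesssim\mathcal J(R,w):=\int_{\mathbb R}V_R^p(\phi+w\phi_R)^{1-p}e^{2p|t-R|/R}dt.\tag{10}$$
If $j=0$, the middle expression is $O(1)$, because $\bar V_Q\le\phi e^{|t|}$ and $\rho\gtrsim\phi$.

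**Lemma 6.** *Let $1<k<p$, $R\ge1$ and $0<w\lesssim e^{-R^2/2}$. With $t_w=R/2+R^{-1}\log(1/w)$,*
$$\mathcal J(R,w)\lesssim R^{-p-1}w^{k-p}e^{k(k-1)R^2/2}e^{-c|t_w-kR|}.$$

*Proof.* Put $P=w^{k-p}e^{k(k-1)R^2/2}$ and $y=w\phi_R/\phi=e^{R(t-t_w)}$. Since $1<k<p$,
$$\phi_R^p(\phi+w\phi_R)^{1-p}\le w^{-p}\phi\min(y^p,y)\le w^{-p}\phi\,y^ke^{-cR|t-t_w|}=P\,\phi(t-kR)e^{-cR|t-t_w|}.$$
For $t\ge R$, Mills' inequality gives $V_R\lesssim\phi_R/(1+t-R)$. Also
$$(1+t-R)^{-p}e^{2p(t-R)/R}\phi(t-kR)\lesssim R^{-p}e^{-|t-kR|}.$$
The range $t\ge R$ therefore contributes at most
$$CPR^{-p}\int e^{-|t-kR|-cR|t-t_w|}dt\lesssim PR^{-p-1}e^{-c'|t_w-kR|}.$$

For $t\le0$ use $V_R\le2\phi$, and on $[0,R]$ use $V_R\le1$. Up to a constant, these ranges contribute at most
$$Re^{(p-1)R^2/2}=P\,R\,e^{-(k-1)^2R^2/2}e^{-(p-k)R(t_w-R)}.$$
The hypothesis on $w$ says that $R(t_w-R)\ge-C$, so the last factor is $O(e^{-c|t_w-R|})$. The Gaussian factor absorbs the powers of $R$ and the change from $|t_w-R|$ to $|t_w-kR|$. ∎

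**Choice of parameters.** Let $k_1=(1+\kappa)/2$ and $k_2=(1+\sqrt{1+4\kappa})/2$. Then $k_1\le k_2$ exactly when $\kappa\le2+\sqrt5$. Given $k$, put
$$b=k(k-1)/\kappa,\qquad\alpha=k-b,\qquad j_n=(2/\kappa)\log n.$$
We use two settings.

- **(E)**, for the empirical measure. Take $k=\min(k_1,k_2)$ and $B=\{|x|^2\le2\log n\}$. Then $\alpha=a$ and $b\le1$.
- **(M)**, for the minimax bound when $\kappa>2+\sqrt5$. Take $k=k_1$ and any $B$ with $\{|x|^2\le j_n-3\}\subset B\subset\{|x|^2\le j_n+3\}$. Then $\alpha=a^*$ and $b>1$.

In both settings, $0<b<\alpha$ and $1<\alpha<\kappa$. From now on, $d=1$ and $p\ge2\alpha$. In particular $1<k=\alpha+b<p$. We show that $E_1+E_2+E_3\lesssim\Psi_n(\alpha)$.

Put $\omega_j=(1+j)^{-(p+1)/2}$ and $N_j=n\varepsilon_j=e^{\kappa(j_n-j)/2}$. For $x$ in a cell $Q$ of shell $j$ with $\mu(Q)>0$, (10) and Lemma 6 give
$$J_v(x)\lesssim\omega_j(\mu(Q)+v)^{k-p}\varepsilon_j^{-b}.\tag{11}$$
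This holds for $v=0$, and also for $v=1/n$ if $x\in B$. Write $z=n\mu(Q)$, so that $z\lesssim N_j$.

**The term $E_1$.** By (11), the $p/2$-th power of $\frac1n\int_{Q\cap B}J_{1/n}^{2/p}d\mu$ is at most
$$Cn^{-\alpha}\omega_jN_j^{-b}z^{p/2}(1+z)^{k-p}\lesssim n^{-\alpha}\omega_jN_j^{s-b}\qquad\text{for }(k-p/2)_+\le s\le p/2.\tag{12}$$
If $p=2\alpha$, take $s=b$. Since $\sum_j\omega_j^{2/p}<\infty$, we get $E_1\lesssim n^{-p/2}$.

If $p>2\alpha$, then $b$ is interior to the allowed range. Take $s=b-c$ for $j\le j_n$ and $s=b+c$ otherwise. The factor $N_j^{s-b}$ then decays geometrically in $|j-j_n|$, so $E_1\lesssim n^{-\alpha}L^{-p-1}$.

**The term $E_2$.** The cell $Q$ contributes at most
$$Cn^{-\alpha}\omega_jN_j^{-b}z(1+z)^{k-p}\lesssim n^{-\alpha}\omega_jN_j^{s-b}\qquad\text{for }(1+k-p)_+\le s\le1.\tag{13}$$
Note that $1+k-p<b$. If $b<1$, take $s=b\pm c$ as before. In setting (M), take $s=1<b$ and use $j\le j_n+3$. In both cases $E_2\lesssim n^{-\alpha}L^{-p-1}$.

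If $b=1$, apply (10) and Lemma 6 with $w=1/n$. As a function of $R$, the quantity $t_w-kR$ has derivative at most $-1/2$ and vanishes at $R_0=L/\sqrt{k-1/2}$. Hence
$$E_2\lesssim n^{1-p}+n^{-\alpha}\int_{|x|\ge1}|x|^{-p-1}e^{-c||x|-R_0|}e^{\kappa x^2/2}d\mu\lesssim n^{-\alpha}L^{-p-1}.$$
The last step applies the third bound of (1) on unit intervals.

**The term $E_3$.** By (11), $\int_QJ_0^{1/p}d\mu\lesssim(\omega_j\varepsilon_j^\alpha)^{1/p}$. Cells meeting $B^c$ have $j\ge j_n-4$. Summing the geometric series gives $E_3\lesssim n^{-\alpha}L^{-p-1}$.

**The empirical measure.** In setting (E), (2) gives
$$\mathbf EW_p^p(\hat\rho,\tilde\rho)\le\mathbf E\big[|X|^p\mathbf 1_{B^c}(X)\big]\lesssim n^{-\kappa}L^C.$$
Since $\kappa>a$, the first upper bound of Theorem 1 follows. So does the second, unless $\kappa>2+\sqrt5$.

**The minimax estimator.** Let $\kappa>2+\sqrt5$, and start with $d=1$. At the cost of a constant, suppose that we have $2n$ observations. Let $\hat m$ be the mean of the first half and $r=\sqrt{j_n}$. In the second half, replace by $\hat m$ every point outside $B=[\hat m-r,\hat m+r]$. Output the empirical measure of the resulting $n$ points.

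This procedure commutes with translations, so we may assume that $\mu$ is centered. Given $\hat m$ with $|\hat m|\le1/r$, we are in setting (M). Moving points to $\hat m$ instead of $0$ costs at most $|\hat m|^p$, and $\mathbf E|\hat m|^p\lesssim n^{-p/2}$. The event $|\hat m|>1/r$ has probability at most $2e^{-\kappa n/(2r^2)}$, and the loss is always $O((|\hat m|+r)^p)$. Thus the risk is $O(\Psi_n(a^*))$. Orders $p<2a^*$ follow by Jensen's inequality.

In $\mathbb R^d$, apply this procedure to each projected sample, obtaining measures $\tilde\mu_{\mathbf u}$. Put
$$\Gamma(\nu)^p=\int W_p^p(\tilde\mu_{\mathbf u}*\phi,\mathcal R_{\mathbf u}\nu*\phi)\,du_d(\mathbf u).$$
The functional $\Gamma$ is $1$-Lipschitz for $W_p$. Fix a $W_p$-dense sequence of measures, and let $\tilde\mu_n$ be its first element with $\Gamma\le\inf\Gamma+n^{-1/2}$. Then
$$G_1\mathrm{SWD}_p(\tilde\mu_n,\mu)\le2\Gamma(\mu)+n^{-1/2}.$$
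The one-dimensional result bounds $\mathbf E\Gamma(\mu)^p$ by $C\Psi_n(a^*)$, with $C$ independent of $d$. ∎

### B.4 Proof of Theorem 1: lower bounds

We use Le Cam's two-point bound [17, Theorem 2.2]. If two laws have Kullback–Leibler divergence $O(1/n)$, then, under one of them, any estimator errs by at least half their distance with probability at least $c$.

Fix a unit vector $\mathbf e$. The pair $\mathcal N(0,K^2I_d)$ and $\mathcal N(n^{-1/2}\mathbf e,K^2I_d)$ gives the lower bound $c_dn^{-p/2}$ for every estimator.

In the remaining cases $p>1$. As in [8], we place a small mass far from the bulk:
$$\mu_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon\delta_{R\mathbf e}.$$
For a Bernoulli variable $\xi$ with mean $0<\varepsilon\le1/e$, the Kearns–Saul inequality (see [16]) gives
$$\log\mathbf Ee^{\lambda(\xi-\varepsilon)}\le\frac{(1-2\varepsilon)\lambda^2}{4\log((1-\varepsilon)/\varepsilon)}\le\frac{\lambda^2}{4\log(1/\varepsilon)}.$$
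So, for large $R$, we have $\mu_\varepsilon\in\mathcal S_d(K)$ whenever $\varepsilon\le e^{-\kappa R^2/2}$. Le Cam's bound applies to $\mu_\varepsilon,\mu_{\varepsilon'}$ if $n(\varepsilon'-\varepsilon)^2\le\varepsilon'\le1/2$, since then $\chi^2(\mu_\varepsilon\|\mu_{\varepsilon'})\le2/n$.

In each case below, $R\asymp L$. We keep only directions with $\mathbf u^\top\mathbf e\ge1-R^{-2}$. They have measure at least $c_dL^{-(d-1)}$, which accounts for the denominators in the theorem. In such a direction, the atom projects to some $R'\in[R-1/R,R]$. For $0\le t\le CR$, we have $\phi_{R'}\asymp\phi_R$ and $V_{R'}\asymp V_R$.

Let $\rho_0,\rho_1$ be the smoothed projections of $\mu_\varepsilon,\mu_{\varepsilon'}$. We apply Lemma 2(b), using
$$S_1-S_0=(\varepsilon'-\varepsilon)V_{R'},\qquad\rho_0\le\phi+\varepsilon\phi_{R'}.$$

**The case $\kappa<1$.** Let $\varepsilon'=e^{-\kappa R^2/2}$, and choose $R$ so that
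$$\zeta:=\sqrt{\varepsilon'/n}=(\varepsilon')^\beta/R.$$
Then $(\varepsilon')^\beta=(R^2/n)^a$. Take $\varepsilon=\varepsilon'-\zeta\ge0$ and $t_*=(1+\kappa)R/2$. On $[t_*,t_*+1/R]$ we have $\rho_0\lesssim R\zeta$ and $S_1-S_0\gtrsim\zeta$. Thus
$$W_p^p(\rho_0,\rho_1)\gtrsim\zeta R^{-p}\asymp n^{-a}L^{2a-p-1}.$$

**The case $\kappa=1$.** Take $\varepsilon=0$ and $\varepsilon'=1/n=e^{-R^2/2}$. On $[R,R+1]$ we have $\rho_0\le1/n$ and $S_1-S_0\gtrsim1/n$. Thus $W_p^p(\rho_0,\rho_1)\gtrsim1/n$.

**The case $\kappa>1$.** Given $k>1$, take $R^2=\log n/(k-1/2)$, $\varepsilon'=1/n$ and any $\varepsilon\le1/(2n)$. Then $\phi_R(kR)/n=\phi(kR)$. On $[kR,kR+1/R]$ we have $\rho_0\lesssim\phi(kR)$ and $S_1-S_0\gtrsim\phi(kR)/R$. Hence
$$W_p^p(\rho_0,\rho_1)\gtrsim\phi(kR)R^{-p-1}\asymp n^{-k^2/(2k-1)}L^{-p-1}.\tag{14}$$
For $k=k_1$, we have $\varepsilon'=e^{-\kappa R^2/2}$ and $k^2/(2k-1)=a^*$.

In all three cases, Le Cam's bound proves the minimax lower bound. This also proves the lower bound for $\hat\mu_n$ when $\kappa\le2+\sqrt5$.

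**The empirical measure for $\kappa>2+\sqrt5$.** Take $k=k_2<k_1$ in (14), and sample from $\mu_\varepsilon$ with
$$\varepsilon=e^{-\kappa R^2/2}=n^{-\kappa/(2k-1)}=o(1/n).$$
With probability of order $n\varepsilon$, exactly one observation equals $R\mathbf e$, so that $\hat\mu_n=\mu_{1/n}$. Multiplying (14) by this probability gives the exponent
$$\frac{k^2+\kappa}{2k-1}-1=k-1=a,$$
because $\kappa=k(k-1)$. ∎

### B.5 Proof of Theorem 2

On the line, Markov's inequality gives $\Delta(t)\lesssim n^{-1/2}|t|^{-q/2}$. It also places half the mass of $\mu$ in a fixed bounded interval, so $\rho(t)\gtrsim e^{-t^2}$. Apply Lemma 2(a) with $H=L/2$ and a fixed $\theta\in(1,\min(p,2))$:
$$\mathbf EW_p^p(\hat\rho,\rho)\lesssim n^{-\theta/2}e^{(\theta-1)H^2}H^{p+1-\theta}+n^{-1/2}H^{p-q/2}.$$
The first term is $O(n^{-1/2-(\theta-1)/4}L^C)$. The second has the claimed order.

For the lower bound, use the laws $\mu_\varepsilon,\mu_{\varepsilon'}$ of Section B.4 with
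$$R=10L,\qquad\varepsilon'=MR^{-q},\qquad\zeta=\sqrt{\varepsilon'/n},\qquad\varepsilon=\varepsilon'-\zeta.$$
Both belong to $\mathcal M_d(q,M)$, and Le Cam's bound applies. If $\mathbf u^\top\mathbf e\ge1/2$, the atom projects to some $R'\ge5L$. On $[R'/3,2R'/3]$ we then have $\rho_0\le1/n$ and $S_1-S_0\ge\zeta/2$. Since $n\zeta\ge R$ for large $n$, Lemma 2(b) gives
$$W_p^p(\rho_0,\rho_1)\gtrsim\zeta R^p\asymp n^{-1/2}L^{p-q/2}.$$
These directions have a positive measure that depends only on $d$. ∎

### B.6 Proof of Theorem 3

**Lower bounds.** Take laws supported on a line. Projection onto that line does not increase $W_p$, so Section B.4 applies with $d=1$. It gives the lower bound $c\Psi_n(a)$. Le Cam's bound also gives $\sup_\mu\mathbf EW_p^{(1)}(\hat\mu_n,\mu)\gtrsim\Psi_n(a^*)^{1/p}$, which proves the divergence for $p>2a^*$.

**Upper bound for $\kappa>1$.** Since $1+a<2a$, it suffices to treat $p>1+a$. Use setting (E) of Section B.3, where $k\le1+a<p$. Lemma 5 and the cell bounds (11)–(13) hold in $\mathbb R^d$, with $O((1+j)^{d-1})$ cells in shell $j$. Only $O(L^C)$ cells meet $B$.

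Taking $s=b$ in (13) gives $E_2\lesssim n^{-a}L^C$. The earlier estimates of $E_3$ and of the truncation error give the same bound.

If $p\ge2a$, taking $s=b$ in (12) gives $E_1\lesssim n^{-a}L^C$. If $p<2a$, take $s=k-p/2$. The right side of (12) becomes $n^{-p/2}\omega_j\varepsilon_j^{a-p/2}$, which decays geometrically in $j$. Hence $E_1\lesssim n^{-p/2}$.

**First moment for $\kappa>1$.** It suffices to treat $\max(2,k_1)<p<2a^*$. The space $L^p(\rho^{1-p}dt;\mathbb R^d)$ has type 2, so Lemma 1 gives
$$\mathbf EW_p^2(\hat\rho,\rho)\lesssim\frac1n\int J_0^{2/p}d\mu.$$
Bound (11) with $v=0$ requires only $\kappa>1$ and $1<k<p$. With $k=k_1$, it yields
$$\Big(\int_QJ_0^{2/p}d\mu\Big)^{p/2}\lesssim\varepsilon_j^{a^*-p/2}.$$
The sum over cells therefore converges.

**Upper bound for $\kappa\le1$.** First let $1<p\le2a$, so that $p\le2$. Lemma 1, the variance bound and the subadditivity of $y\mapsto y^{p/2}$ give
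$$\mathbf EW_p^p(\hat\rho,\rho)\lesssim n^{-p/2}\int\big(\mathbf E|V_X|^2\big)^{p/2}\rho^{1-p}\le n^{-p/2}\sum_Q\mu(Q)^{p/2}\int\bar V_Q^p\rho^{1-p}.$$
The function $w\mapsto w^{p/2}(\phi+w\phi_R)^{1-p}$ is nondecreasing, because $p\le2$. By (10), a cell in shell $j\ge1$ thus contributes at most $C\bar\varepsilon^{p/2}\mathcal J(R,\bar\varepsilon)$ to the sum, where $\bar\varepsilon=e^{-\kappa R^2/2}\asymp\varepsilon_j$.

In $\mathcal J(R,\bar\varepsilon)$, the range $t\le0$ contributes $O(1)$ and the range $t\ge R$ contributes $O(\bar\varepsilon^{1-p})$. By (4), the range $[0,R]$ contributes $O(R\bar\varepsilon^{\beta(1-p)})$, which dominates both since $\beta\ge1$. Using (3), we conclude that
$$\mathbf EW_p^p(\hat\rho,\rho)\lesssim n^{-p/2}\sum_j(1+j)^d\,\varepsilon_j^{\beta(1-p/(2a))},\tag{15}$$
where the sum runs over the shells charged by $\mu$. It converges if $p<2a$. Since $a=a^*$ here, this also proves the first-moment claim.

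Finally, let $p\ge2a$. By Lemma 3 we may assume $|X|\le r=2L/\sqrt\kappa$. Then (15), at order $2a$, gives $\mathbf EW_{2a}^{2a}(\hat\rho,\rho)\lesssim n^{-a}L^C$. For a coupling $(Y,Y')$ that is optimal at this order,
$$|Y-Y'|^p\le(4r)^{p-2a}|Y-Y'|^{2a}+2^p\big(|Y|^p\mathbf 1_{|Y|>2r}+|Y'|^p\mathbf 1_{|Y'|>2r}\big).$$
Both marginals are mixtures of standard Gaussians with centers in the ball of radius $r$. The last term therefore has expectation $O(r^Ce^{-r^2/2})=O(1/n)$. As $a\le1$, we obtain $\mathbf EW_p^p(\hat\rho,\rho)\lesssim n^{-a}L^C$. ∎
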